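# A Short Regret Proof for Repeated Network Interdiction Games with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\mathcal O(T^{2/3})$ regret theorem of Guo, An and Tran-Thanh for SBGA, a defender strategy for repeated network interdiction against an adaptive attacker. The existing analysis combines a full-information regret theorem, reductions that make it applicable, and a martingale variance estimate. We give a self-contained proof that uses one elementary inequality and one telescoping sum. We also show that the theorem needs a correction: for the algorithm as displayed, both stated bounds fail at the published values of the perturbation parameter. With only this parameter retuned, our proof gives the first bound with its original constant and the second with a factor $\sqrt{\bar m}$ to spare.

## 1 Introduction

In a repeated network interdiction game, a defender operates $k$ checkpoints per round against an attacker who routes flow along $m$ paths. The defender sees only what each checkpoint seizes. Guo *et al.* [2017] designed the algorithm SBGA for this game. With $\bar m=m/k$, their main theorem bounds its regret by $5\sqrt m\,T^{2/3}$ when $\bar m=1$, and by $\mathcal O((\beta_\infty+C)m\sqrt{\bar m}\,T^{2/3})$ otherwise. Here $\beta_\infty$ and $C$ measure the quality of the allocations used for exploration.

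The main difficulty is adaptivity. The best allocation in hindsight depends on the defender's own random choices, so unbiased estimates of the flows do not suffice. The existing proof therefore has two separate parts: one bounds the regret on the estimates, and the other bounds the accumulated estimation error.

We treat both at once. We write the cumulative flow as estimate plus error and apply the same potential to each summand. Up to second-order terms, the first potential grows at the rate at which the defender earns utility, and the second has no drift. Summing over the rounds gives the theorem, with no appeal to an outside result.

Our statement differs from the published one in the value of the perturbation parameter $\epsilon$. Two small networks show that this change is necessary. The algorithm, the exploration rate, the class of attackers and the notion of regret are unchanged.

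## 2 Related Work

SBGA adapts the bandit algorithm of McMahan and Blum [2004], which runs the perturbed leader of Kalai and Vempala [2003] on estimated payoffs. Dani and Hayes [2006] simplified its analysis and improved the rate from $T^{3/4}$ to $T^{2/3}$. Theirs is the closest and simplest earlier argument we know, and Guo *et al.* [2017] follow it. In that form, the proof invokes the Kalai–Vempala theorem and needs three further steps: a transformation that makes the estimates nonnegative, a passage to the adaptively generated subsequence of exploration rounds, and a second-moment bound for a vector martingale. Our proof needs none of the three.

Other analyses concern a weaker benchmark. Poland [2005] gives a simple treatment of perturbed leaders against adaptive adversaries, and Wei [2026] obtains $\widetilde{\mathcal O}(\sqrt T)$ regret for linear bandits with a different algorithm. Both compare with an action fixed in advance, whereas our comparator is chosen after the game.

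The ideas we combine are known. The smoothed maximum is the potential of Abernethy *et al.* [2014], and we bound its growth by the overlapping-cubes argument of Kalai and Vempala [2003]. Controlling noise by feeding it to a second copy of the learner is a device from stochastic optimization [Nemirovski *et al.*, 2009]; see also [Rakhlin and Sridharan, 2017]. Our contribution is the resulting short proof, the sharper bound, and the correction.

## 3 Repeated Network Interdiction Game (NIG)

We recall the model of Guo *et al.* [2017]. A capacitated network has $m$ candidate source–sink paths and a finite set of checkpoints. When operated, checkpoint $i$ seizes a known fraction $\tau_i$ of the flow reaching it. An *allocation* is a set of $k$ checkpoints, and $\mathcal S$ is the set of allocations. A *flow* is a vector $\mathbf f\ge\mathbf 0$ in $\mathbb R^m$ that respects the capacities and has $\|\mathbf f\|_1\le1$. The utility of allocation $S$ against $\mathbf f$ is $\phi(S)\cdot\mathbf f\in[0,1]$, where
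$$\phi(S)_p=1-\prod\nolimits_{i\in S,\ i\text{ on }p}(1-\tau_i).$$
Thus the defender chooses from the finite set $\mathcal D=\phi(\mathcal S)\subseteq[0,1]^m$.

**Semi-Bandit Feedback:** Let $W^S$ be the $m\times k$ matrix whose $(p,i)$ entry is the fraction of the flow sent along $p$ that is seized at $i\in S$ when $S$ is played. Its columns are nonnegative and sum to $\phi(S)$. After playing $S$, the defender observes $(W^S)^\dagger\mathbf f$, where $\dagger$ denotes transposition.

**Regret:** In round $t$ the attacker chooses $\mathbf f^t$, the defender chooses $\mathbf w^t\in\mathcal D$, and the utility is $u^t=\mathbf w^t\cdot\mathbf f^t$. The attacker may randomize and may use the entire past. The defender's random draws in round $t$ are independent of the past and of $\mathbf f^t$. We write $\mathbb E_t$ for expectation given the past and $\mathbf f^t$. The regret is
$$R_T=\mathbb E\Big[\max_{\mathbf w\in\mathcal D}\sum_{t=1}^T\mathbf w\cdot\mathbf f^t-\sum_{t=1}^Tu^t\Big].$$

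## 4 SBGA

The algorithm uses an *exploration basis* $\mathcal S^{eb}$ of $\bar m=m/k$ allocations. As in the original theorem, the $m\times m$ matrix $W$ with blocks $W^S$, $S\in\mathcal S^{eb}$, is assumed invertible. Put $A=(W^\dagger)^{-1}$. For $\mathbf y\in\mathbb R^m$, let $M(\mathbf y)$ maximize $\mathbf w\cdot\mathbf y$ over $\mathcal D$, with ties broken in a fixed order. Given $\gamma\in(0,1]$ and $\epsilon>0$, each round takes one of two forms.

**Exploration (probability $\gamma$):** Play a uniformly random $S\in\mathcal S^{eb}$. Let $\hat{\mathbf r}^t\in\mathbb R^m$ equal $(\bar m/\gamma)(W^S)^\dagger\mathbf f^t$ on the block of $S$, and zero elsewhere.

**Exploitation (probability $1-\gamma$):** Draw a fresh $\mathbf z$ uniformly from $[0,1/\epsilon]^m$, play $M(\hat{\mathbf f}^1+\dots+\hat{\mathbf f}^{t-1}+\mathbf z)$, and let $\hat{\mathbf r}^t=\mathbf 0$.

In both cases the flow estimate is $\hat{\mathbf f}^t=A\hat{\mathbf r}^t$.

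These are Algorithms 1 and 2 of [Guo *et al.*, 2017] as displayed. A footnote there calls for transforming the estimates so that the Kalai–Vempala theorem applies. We allow estimates of either sign and need no transformation.

**Proposition 1.** *We have $\hat{\mathbf r}^t\ge\mathbf 0$, $\|\hat{\mathbf r}^t\|_1\le\bar m/\gamma$ and $\mathbb E_t\hat{\mathbf r}^t=W^\dagger\mathbf f^t\in[0,1]^m$. In particular, $\mathbb E_t\hat{\mathbf f}^t=\mathbf f^t$.*

*Proof.* The seizures under any allocation are nonnegative and total at most $1$. Each block is observed with probability $\gamma/\bar m$ and is then multiplied by $\bar m/\gamma$. □

## 5 Theoretical Analysis

We begin with the regret bound, which is proved in Appendix A.

**Theorem 1.** *Let $\gamma=\bar mT^{-1/3}\le1$. Against every adaptive attacker, SBGA satisfies the following.*

*(i) If $\bar m=1$ and $\epsilon=\sqrt m\,T^{-2/3}$, then $R_T\le5\sqrt m\,T^{2/3}$.*

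*(ii) For any $\bar m$, if $\epsilon=T^{-2/3}/\beta_\infty$, then $R_T\le(\beta_\infty+13C)\,m\,T^{2/3}$. In particular, $R_T=\mathcal O((\beta_\infty+C)m\sqrt{\bar m}\,T^{2/3})$.*

**Definition 1.** *The number $\beta_\infty=\|A\|_\infty$ is the largest absolute row sum of $A$. The spanning ratio $C=\max_{\mathbf w\in\mathcal D}\|A^\dagger\mathbf w\|_\infty$ is the largest absolute coefficient needed to express a point of $\mathcal D$ in the columns of $W$.*

Note that $C\ge1$, because $\phi(S)$ is a sum of columns of $W$ when $S\in\mathcal S^{eb}$. The condition $\gamma\le1$ loses nothing: if it fails, every strategy has $R_T\le T\le\bar mT^{2/3}$.

The published theorem uses the same $\gamma$, but its perturbation parameter is
$$\epsilon_0=\sqrt{m/T}\quad\text{if }\bar m=1,\qquad \epsilon_0=\tfrac1m\sqrt{\gamma/T}\quad\text{if }\bar m\ge2.$$
The next result, proved in Appendix B, shows that neither value gives the stated bound. It plays no part in the proof of Theorem 1.

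**Proposition 2.** *Run the algorithm of Section 4 with $\gamma=\bar mT^{-1/3}$ and $\epsilon=\epsilon_0$.*

*(i) There are a game with $m=k=2$ and an adaptive attacker such that $R_T\ge T^{5/6}/23$ for all $T\ge8$.*

*(ii) For every even $m$, there are a game with $\bar m=2$ and $\beta_\infty=C=1$, and a constant flow, such that $R_T\ge m^2T^{2/3}/23$ for all $T\ge m^6$.*

Both discrepancies arise in the proof of inequality (5) of [Guo *et al.*, 2017]. For $\bar m=1$, an exploration round is charged $\epsilon/\gamma$, whereas the Kalai–Vempala bound charges $\epsilon/\gamma^2$. For $\bar m\ge2$, the term $4m/\epsilon_0$ equals $4m^2\sqrt{T/\gamma}$, and a factor $m$ is lost in the substitution.

When $\bar m\ge2$, the rate in $T$ survives at $\epsilon_0$: inequality (3) below gives
$$R_T\le\big(\bar m+m^2/\sqrt{\bar m}+12\sqrt{\bar m}\,\beta_\infty C\big)T^{2/3}.$$
If the estimates may be transformed, one can also keep $\epsilon_0$ in both cases and obtain the full bounds of Theorem 1. Indeed, multiplying the estimates by $\epsilon/\epsilon_0$ produces the same play as replacing $\epsilon_0$ by $\epsilon$.

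Finally, the guarantee against the optimal adaptive strategy follows by the argument of Guo *et al.*, which we include for completeness. Let $OPT=\sum_t\max_{\mathbf w\in\mathcal D}\mathbf w\cdot\mathbf f^t$, and let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of $\tau_i$.

**Corollary 1.** *With $\delta=\min\{1,\frac km\}\frac{\tau_{\min}}{1-(1-\tau_{\max})^k}$, the bounds of Theorem 1 also hold for $\mathbb E[\delta\cdot OPT-\sum_tu^t]$.*

*Proof.* If $V$ is the total flow sent, then $OPT\le(1-(1-\tau_{\max})^k)V$. Every path has a checkpoint, since $W$ has no zero row. An allocation covering the $\min\{k,m\}$ busiest paths therefore earns at least $\min\{1,k/m\}\tau_{\min}V\ge\delta\cdot OPT$. □

## 6 Conclusions

One potential, applied to both the estimated flow and the estimation error, suffices to bound the regret of SBGA against an adaptive attacker. After a necessary correction of the perturbation parameter, it recovers both published bounds and removes the factor $\sqrt{\bar m}$ from the second. It also shows that SBGA can be run directly on estimates with negative entries.

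## A Proof of Theorem 1

We first fix notation. For $\mathbf z$ uniform on $[0,1/\epsilon]^m$, let
$$\Psi(\mathbf x)=\mathbb E_{\mathbf z}\max_{\mathbf w\in\mathcal D}\mathbf w\cdot(\mathbf x+\mathbf z),\qquad \bar{\mathbf w}(\mathbf x)=\mathbb E_{\mathbf z}M(\mathbf x+\mathbf z),\qquad \omega(\mathbf g)=\max_{\mathbf w,\mathbf w'\in\mathcal D}(\mathbf w-\mathbf w')\cdot\mathbf g.$$
Let $\mathbf e^t=\mathbf f^t-\hat{\mathbf f}^t$ be the estimation error, so that $\mathbb E_t\mathbf e^t=\mathbf 0$. Put $(a,\rho)=(1,\,1/\gamma)$ in case (i) and $(a,\rho)=(m\beta_\infty,\,4C\bar m/\gamma)$ in case (ii). For all $\gamma\in(0,1]$ and $\epsilon>0$ we prove:

$$\Psi(\mathbf x+\mathbf g)-\Psi(\mathbf x)\le\bar{\mathbf w}(\mathbf x)\cdot\mathbf g+\epsilon\|\mathbf g\|_1\,\omega(\mathbf g)\quad\text{for all }\mathbf x,\mathbf g\in\mathbb R^m,\tag{1}$$

$$\mathbb E_t\|\hat{\mathbf f}^t\|_1\le a,\qquad\omega(\hat{\mathbf f}^t)\le\rho,\qquad\omega(\mathbf e^t)\le\rho,\tag{2}$$

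$$R_T\le\gamma T+m/\epsilon+3\epsilon a\rho T.\tag{3}$$

The theorem follows by substitution in (3). In case (i) the right side is $(1+4\sqrt m)T^{2/3}$. In case (ii) it is $(\bar m+m\beta_\infty+12mC)T^{2/3}$, and $\bar m\le mC$.

*Proof of (1).* Using $M(\mathbf x+\mathbf g+\mathbf z)$ as a candidate in the maximum defining $\Psi(\mathbf x)$ gives
$$\Psi(\mathbf x+\mathbf g)-\Psi(\mathbf x)\le\bar{\mathbf w}(\mathbf x+\mathbf g)\cdot\mathbf g.$$
Now $\bar{\mathbf w}(\mathbf x+\mathbf g)\cdot\mathbf g$ and $\bar{\mathbf w}(\mathbf x)\cdot\mathbf g$ are the averages of $\mathbf y\mapsto M(\mathbf y)\cdot\mathbf g$ over two cubes of side $1/\epsilon$, one shifted from the other by $\mathbf g$. At most a fraction $\sum_p\epsilon|g_p|$ of either cube lies outside the other, and the function varies by at most $\omega(\mathbf g)$. So the averages differ by at most $\epsilon\|\mathbf g\|_1\omega(\mathbf g)$. □

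*Proof of (2).* In case (i), $\hat{\mathbf f}^t$ equals $\mathbf f^t/\gamma$ with probability $\gamma$ and is zero otherwise. Hence $\mathbb E_t\|\hat{\mathbf f}^t\|_1\le1$. Both $\hat{\mathbf f}^t$ and $\mathbf e^t$ have the form $c\,\mathbf f^t$ with $|c|\le1/\gamma$, and $\omega(\mathbf f^t)\le1$.

In case (ii), Proposition 1 gives, for every $\mathbf w\in\mathcal D$,
$$\mathbb E_t\|\hat{\mathbf f}^t\|_1\le\sum_{p,l}|A_{pl}|\,\mathbb E_t\hat r^t_l\le m\beta_\infty,\qquad|\mathbf w\cdot\hat{\mathbf f}^t|=|(A^\dagger\mathbf w)\cdot\hat{\mathbf r}^t|\le C\bar m/\gamma=\rho/4.$$
Taking $\mathbb E_t$ in the second bound gives $|\mathbf w\cdot\mathbf f^t|\le\rho/4$, and so $|\mathbf w\cdot\mathbf e^t|\le\rho/2$. Both bounds on $\omega$ follow. □

*Proof of (3).* Let $\mathbf X^t=\sum_{s\le t}\hat{\mathbf f}^s$ and $\mathbf Y^t=\sum_{s\le t}\mathbf e^s$, and define
$$P_t=\Psi(\mathbf X^t)+\Psi(\mathbf Y^t).$$
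For $\mathbf w\in\mathcal D$ we have $0\le\mathbf w\cdot\mathbf z\le\|\mathbf z\|_1$. Thus $\Psi(\mathbf 0)\le m/(2\epsilon)$, and $\Psi(\mathbf x)\ge\mathbf w\cdot\mathbf x$ for all $\mathbf x$. Since $\mathbf X^T+\mathbf Y^T=\sum_t\mathbf f^t$, every play of the game satisfies
$$P_0\le m/\epsilon,\qquad P_T\ge\max_{\mathbf w\in\mathcal D}\sum_t\mathbf w\cdot\mathbf f^t.\tag{4}$$
Apply (1) to both terms of $P_t$, and use (2):
$$P_t-P_{t-1}\le\bar{\mathbf w}(\mathbf X^{t-1})\cdot\hat{\mathbf f}^t+\bar{\mathbf w}(\mathbf Y^{t-1})\cdot\mathbf e^t+\epsilon\rho\big(\|\hat{\mathbf f}^t\|_1+\|\mathbf e^t\|_1\big).$$
We take $\mathbb E_t$ of the three terms, noting that $\mathbf X^{t-1}$ and $\mathbf Y^{t-1}$ are determined by the past.

- The first becomes $\bar{\mathbf w}(\mathbf X^{t-1})\cdot\mathbf f^t$, the expected utility of exploitation. This is at most $\mathbb E_tu^t+\gamma$, because SBGA exploits with probability $1-\gamma$ and utilities lie in $[0,1]$.
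- The second vanishes.
- The third is at most $3\epsilon a\rho$, because $\|\mathbf e^t\|_1\le\|\mathbf f^t\|_1+\|\hat{\mathbf f}^t\|_1$ and $\|\mathbf f^t\|_1=\|\mathbb E_t\hat{\mathbf f}^t\|_1\le a$.

Therefore
$$\mathbb E[P_t-P_{t-1}-u^t]\le\gamma+3\epsilon a\rho.$$
Summing over $t$ and using (4) gives (3). □

**Remark.** The proof also covers an exploration basis of any $\bar m\le m$ allocations for which the possibly rectangular matrix $W$ has rank $m$. Take $A$ to be any left inverse of $W^\dagger$, define $\beta_\infty$ and $C$ by the same formulas, and replace $C$ by $\max\{1,C\}$.

## B Proof of Proposition 2

Both networks consist of $m$ unit-capacity paths that share only the source and the sink.

*Proof of (i).* Let $m=k=2$. Place checkpoint 1 inside path 1, checkpoint 2 inside path 2, and checkpoint 3 at the sink, all with $\tau_i=1/2$. Explore with the allocation $\{1,2\}$, so that $W=I/2$. Then
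$$\mathcal D=\{(\tfrac12,\tfrac12),\ (\tfrac34,\tfrac12),\ (\tfrac12,\tfrac34)\}.$$
The perturbed cumulative estimate is almost surely positive in both coordinates, so the first point is played only during exploration. From the past allocations, the attacker therefore knows the number $N$ of explorations so far. It sends one unit along path 1 if $N$ is even, and along path 2 if $N$ is odd. The last two points of $\mathcal D$ together earn $5/4$ per round, so one of them earns at least $5T/8$ in total.

If $N$ is even, the two cumulative estimates are equal, and the expected utility is at most $5/8$. If $N$ is odd, path 1 leads by $1/\gamma$. Put $\theta=\epsilon_0/\gamma=\sqrt2\,T^{-1/6}\le1$. Exploitation then selects $(\frac12,\frac34)$ with probability
$$\Pr(z_2-z_1>1/\gamma)=(1-\theta)^2/2\le(1-\theta)/2,$$
so the expected utility is at most $5/8-\theta/8$.

Since $\gamma\le1/2$, the expected number of rounds with $N$ odd is
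$$\sum_{t=0}^{T-1}\frac{1-(1-2\gamma)^t}{2}\ge\frac T2-\frac1{4\gamma}\ge\frac T4.$$
Hence $R_T\ge\theta T/32\ge T^{5/6}/23$. □

*Proof of (ii).* Let $m=2k$, and give each path its own checkpoint with $\tau_i=1$. Explore with the first $k$ and the last $k$ checkpoints. Then $W=I$, $\beta_\infty=C=1$ and $\epsilon_0=\sqrt2\,T^{-2/3}/m$. The attacker always sends $1/k$ along each of the first $k$ paths, so the best fixed allocation earns $T$.

Exploration earns $1/2$ on average. Exploitation selects the $k$ largest coordinates of $\mathbf X+\mathbf z$, where $\mathbf X\ge\mathbf 0$ is the cumulative estimate. If $\mathbf X=\mathbf 0$, path $p$ is selected with probability $1/2$ by symmetry. Shifting coordinate $p$ by $X_p$ changes its distribution by at most $\epsilon_0X_p$ in total variation, and raising the other coordinates cannot help $p$. So $p$ is selected with probability at most $1/2+\epsilon_0X_p$.

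After $t$ rounds we have $\mathbb EX_p=t/k$ for $p\le k$, and thus $\mathbb Eu^{t+1}\le\min\{1,\ 1/2+\epsilon_0t/k\}$. Since $T\ge m^6$ implies $T\ge k/(2\epsilon_0)$,
$$R_T\ge\sum_{t=0}^{T-1}\max\Big\{0,\ \frac12-\frac{\epsilon_0t}{k}\Big\}\ge\int_0^{k/(2\epsilon_0)}\Big(\frac12-\frac{\epsilon_0s}{k}\Big)ds=\frac{k}{8\epsilon_0}=\frac{m^2T^{2/3}}{16\sqrt2}\ge\frac{m^2T^{2/3}}{23}.\qquad\square$$

## References

[Abernethy *et al.*, 2014] Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *COLT*, 2014. arXiv:1405.6076.

[Dani and Hayes, 2006] Varsha Dani and Thomas P. Hayes. Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. In *SODA*, pages 937–943, 2006.

[Guo *et al.*, 2017] Qingyu Guo, Bo An, and Long Tran-Thanh. Playing repeated network interdiction games with semi-bandit feedback. In *IJCAI*, pages 3682–3690, 2017.

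[Kalai and Vempala, 2003] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. In *COLT*, pages 26–40, 2003.

[McMahan and Blum, 2004] H. Brendan McMahan and Avrim Blum. Online geometric optimization in the bandit setting against an adaptive adversary. In *COLT*, pages 109–123, 2004.

[Nemirovski *et al.*, 2009] Arkadi Nemirovski, Anatoli Juditsky, Guanghui Lan, and Alexander Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[Poland, 2005] Jan Poland. FPL analysis for adaptive bandits. arXiv:cs/0507062, 2005.

[Rakhlin and Sridharan, 2017] Alexander Rakhlin and Karthik Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017. arXiv:1510.03925.

[Wei, 2026] Chen-Yu Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
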